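# Delta-Matroid Parity with Linear and Arbitrary Local Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *delta-matroid parity problem* asks for a feasible set that splits as few of some given pairs as possible. It is intractable in general. Polynomial-time algorithms are known for linear delta-matroids and for direct sums of explicitly listed even delta-matroids.

This paper gives a deterministic polynomial-time algorithm for direct sums with two kinds of summands, in any mixture. A summand of the first kind is an arbitrary delta-matroid given by the list of its feasible sets. One of the second kind is an even delta-matroid with an oracle that finds a feasible set of prescribed parities on disjoint subsets. Linear delta-matroids have such an oracle. Assuming P ≠ NP, it follows that a finite set of local rules can be imposed on a projected linear delta-matroid in polynomial time exactly when every rule is a delta-matroid. We also show that the evenness assumption on the second kind cannot be dropped unless P = NP. Weights on the chosen pairs are not treated.

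**Keywords:** delta-matroid parity, constrained matching, linear delta-matroid, edge CSP, polynomial-time algorithm

## 1 Introduction

A nonempty family $\mathcal F$ of subsets of a finite set is a *delta-matroid* [1] if the following holds, where $\triangle$ is the symmetric difference.

**(DM)** Whenever $F,F'\in\mathcal F$ and $h\in F\triangle F'$, some $k\in F\triangle F'$, possibly $k=h$, satisfies $F\triangle\{h,k\}\in\mathcal F$.

Its members are called *feasible*. It is *even* if their sizes all have the same parity.

Kakimura and Takamatsu [9] studied matchings whose covered vertices must form a feasible set. Their constraints are projections of linear delta-matroids. These express global conditions, such as linear independence, and certain local rules, such as master/slave pairs. Koana and Wahlström [11] later found a randomized polynomial-time algorithm for the maximum cardinality problem in this class. It is natural to ask which other local rules can accompany a linear constraint.

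Already the feasibility question is an instance of delta-matroid parity, which needs exponentially many membership queries in general [8]. Its tractable cases have developed along two lines.

The first is algebraic. Lovász [12] solved linear matroid parity, and Geelen, Iwata and Murota [7] extended this to linear delta-matroids.

The second concerns local rules. Cornuéjols [3] solved the general factor problem. Feder [5] showed that delta-matroids are the only unresolved relations for Boolean constraint satisfaction with constants and two occurrences per variable. After partial results [4, 5, 6], Kazda, Kolmogorov and Rolínek [10] handled listed even delta-matroids and a class they call efficiently coverable. They left arbitrary listed delta-matroids open, and noted that their algorithm does not accept constraints given by matrices.

The purpose of this paper is to join the two lines and to remove every restriction on the listed delta-matroids. Theorem 3.1 solves the parity problem for direct sums of arbitrary listed delta-matroids and even delta-matroids with a *parity oracle*. The latter need not be representable, and those that are may use different fields. The consequences include:

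- a dichotomy for local rules on a projected linear delta-matroid (Theorem 7.1);
- an algorithm for maximum bipartite matching with listed and projected linear constraints on disjoint parts of one side (Corollary 3.2);
- the remaining case of Feder's classification (Example 3.3).

We do not solve the edge-weighted problem, or the maximum cardinality problem in general graphs.

The main difficulty is that a non-even constraint may absorb a defect in one special configuration only. Testing that configuration is another instance of the problem, so a direct recursion has unbounded depth. We avoid this with a search that may fail, but whose failure tells us how every solution can be partly undone (Theorem 5.1). Two further layers make the search exact.

Several ideas are borrowed. The augmenting walks are those of [5, 10]. Keeping a list of near-solutions, and splitting them as in Gallai's lemma, follows Lovász's approach to matching and matroid matching [12, 14]. Singling out the vertex whose parity changes goes back to Cornuéjols [3].

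Section 2 collects the basic tools, and Section 3 states the main theorem with examples. Section 4 analyzes a single constraint. Section 5 describes the search, and Section 6 completes the algorithm. Section 7 discusses the limits of the result.

## 2 Delta-matroids and networks

### 2.1 Minors and parity oracles

We write $\alpha+Z$ for $\alpha\triangle Z$ and $\alpha+h$ for $\alpha\triangle\{h\}$. The *distance* between two sets is the size of their symmetric difference. An application of (DM) is an *exchange from $F$ toward $F'$ at $h$*, and $k$ is its *partner*. The *minor*
$$\mathcal F[X,\alpha]=\{\beta\subseteq X\mid \beta\cup(\alpha\setminus X)\in\mathcal F\}$$
is either empty or a delta-matroid.

**Lemma 2.1.** Let $\alpha$ and $\alpha+h+k$ be feasible, where $h,k\notin X$ are distinct. If $\mathcal F[X,\alpha+h]=\emptyset$, then $\mathcal F[X,\alpha+h+k]=\mathcal F[X,\alpha]$.

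*Proof.* Take a feasible set that agrees with $\alpha$ outside $X$, and exchange toward $\alpha+h+k$ at $h$. Any partner other than $k$ would give a member of $\mathcal F[X,\alpha+h]$. Conversely, take a feasible set that agrees with $\alpha+h+k$ outside $X$, and exchange toward $\alpha$ at $k$. For the same reason the partner is $h$. □

A *parity oracle* receives disjoint sets $A_1,\dots,A_m$ and bits $b_1,\dots,b_m$. It returns a feasible set $F$ with $|F\cap A_i|\equiv b_i\pmod 2$ for all $i$, or reports that none exists.

We call a delta-matroid *implicit* if it is even and given by a parity oracle. We call it *listed* if it is given by all its feasible sets. Singletons $A_i$ provide membership tests and parity oracles for minors.

### 2.2 Networks and alignment

A *network* is a loopless multigraph in which each edge consists of two half-edges. It may also have unpaired half-edges, called *terminals*. Each vertex $v$ carries a delta-matroid $\mathcal F_v$ on its set $H_v$ of half-edges. We identify a set of edges with the set of their half-edges.

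A *state* is a set $S$ of half-edges such that $S_v:=S\cap H_v$ belongs to $\mathcal F_v$ for every $v$. An edge is *broken* if exactly one of its halves lies in $S$. A *solution* is a state without broken edges. A *near-solution* has exactly one, called its *token*.

For a network $G$, a state $S$ and a set $X$ of half-edges, $G[X,S]$ is the network on $X$ with the minors $\mathcal F_v[X\cap H_v,S_v]$.

Let $h$ lie on a broken edge. A *step at $h$* replaces $S$ by a state $S\triangle\{h,k\}$, where $k$ is at the same vertex as $h$. It is an *exit* if $k=h$, and a *move* otherwise.

Fix a set $Y$ of edges. A step at $h\in Y$ does not increase the number of broken edges in $Y$. It is *reducing* if this number decreases. Otherwise it is a *move within $Y$*, and its reverse is one as well.

To *align $S$ with $T$ on $Y$*, we repeatedly choose $h\in S\triangle T$ on a broken edge of $Y$ and exchange toward $T$ at $h$. Each step shrinks $S\triangle T$. At the end, $S$ agrees with $T$ on every edge of $Y$ that is broken in $S$. If $Y$ is not mentioned, it is the set of all edges.

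**Lemma 2.2.** Consider states with exactly $\mu\ge1$ broken edges in $Y$. Suppose that, for each $e\in Y$, we are given such a state in which $e$ is broken. Let $S$ and $T$ be two such states. With polynomially many alignments, we can either

- transform $S$, by moves within $Y$, into a state that agrees with $T$ on $Y$; or
- meet a reducing step at a state obtained from $S$ or $T$ by moves within $Y$.

*Proof.* Suppose that no reducing step occurs. Align $T$ with the given states in turn, and then retrace all the moves. This gives a sequence $T=T_0,\dots,T_l=T$ in which each edge of $Y$ is broken at some time.

Align $S$ with $T_0,\dots,T_l$ in turn, and let $Z_i$ be its difference from $T_i$ within $Y$ at that point. The two states then have the same broken edges in $Y$, and $Z_i$ avoids these edges.

If $T_{i+1}=T_i+h+k$ is a move at $h$, the next alignment begins by flipping $h$ and ends in agreement at $k$. Hence $Z_{i+1}\subseteq Z_i$. It follows that $Z_l=\emptyset$. □

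The *boundary* of a solution is the set of terminals it contains. The next fact is due to Bouchet and Cunningham [2].

**Lemma 2.3.** If a network has a solution, the boundaries of its solutions form a delta-matroid. Given two solutions, an exchange between their boundaries can be realized in polynomial time.

*Proof.* Exchange at the given terminal. If an edge becomes broken, align with the second solution. The alignment ends with an exit or by flipping one more terminal. □

A *tour* from a near-solution $p$ is a sequence of near-solutions that starts at $p$ and proceeds by moves. It *covers* the set $D$ of its tokens, and all its states agree with $p$ outside $D$.

Suppose that a near-solution has token $e\notin D$ and agrees with $p$ outside $D\cup e$. Aligning the last state of the tour with it either gives a solution or *extends* the tour to cover $D\cup e$.

## 3 Parity problem with listed and implicit delta-matroids

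Consider a direct sum of delta-matroids with some disjoint pairs of elements. It defines a network whose vertices are the summands, whose edges are the pairs, and whose terminals are the unpaired elements. A loop is removed by subdividing it with a vertex carrying $\{\emptyset,\{a,b\}\}$. This preserves the minimum number of broken edges.

Our main theorem is the following. Running times count oracle calls and are measured in the number of half-edges plus the total length of the lists.

**Theorem 3.1.** Suppose that every vertex of a network is listed or implicit. Then a state with the fewest broken edges can be found in deterministic polynomial time.

Such an oracle is also necessary. A parity query is itself a network problem, obtained by attaching trees of listed parity constraints on at most three elements.

**Example 3.1. (linear constraints)** A *linear* delta-matroid is the family of index sets of the nonsingular principal submatrices of a skew-symmetric matrix, twisted by a fixed set. We assume a field, such as $\mathbb Q$ or a finite field, over which the algorithm of [7] runs in polynomial time. That algorithm finds a common feasible set of two linear delta-matroids over the same field, if there is one.

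The even subsets of a set form a linear delta-matroid over every field: take all entries above the diagonal to be 1. Twisting gives the odd subsets. To answer a parity query, try both parities on the complement of $\bigcup A_i$ and apply [7].

Thus linear delta-matroids are implicit. A *projected linear* delta-matroid is handled by making the projected elements terminals. Different vertices may use different fields. □

**Example 3.2. (delta-matroid matching)** Let a graph be given, together with a direct sum $\mathcal F$ of listed and projected linear delta-matroids on its vertex set. Give each vertex $x$ a new half-edge $x'$. Its feasible sets are $\emptyset$ and the sets $\{x',h\}$, where $h$ is an original half-edge at $x$. Pair $x'$ with the element $x$ of $\mathcal F$. The solutions correspond to the matchings whose covered vertices form a feasible set. □

**Corollary 3.2.** Let $(V^+,V^-;E)$ be a bipartite graph with weights on $V^+$. Let $\mathcal F$ be a direct sum of listed and projected linear delta-matroids on $V^-$. Among the matchings whose covered part of $V^-$ is feasible, one that maximizes the weight covered in $V^+$ can be found in polynomial time, if any exists.

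*Proof.* In Example 3.2, leave $x'$ as a terminal for $x\in V^+$. The boundaries, restricted to these terminals, form a delta-matroid. Theorem 3.1 decides whether it has a member that contains one given set and avoids another. With this test, Bouchet's greedy algorithm [1] finds a member of maximum weight. □

**Example 3.3. (edge CSP)** Let $\Gamma$ be a finite set of Boolean relations that contains both constants. Feder [5] proved the following: if $\mathrm{CSP}(\Gamma)$ is NP-hard and some relation is not a delta-matroid, then it stays NP-hard with two occurrences per variable. If all relations are delta-matroids, such instances are networks of listed vertices. With Schaefer's theorem [15], Theorem 3.1 shows that the restricted problem is always in P or NP-complete. □

## 4 Analysis of a single vertex

Let $\mathcal M$ be a delta-matroid on $H$. Let $\mathcal R$ be a collection of disjoint nonempty subsets of $H$, called *blocks*, and write $\alpha_X=\alpha\cap X$. Each block $X$ has a nonempty family $K_X\subseteq2^X$. We assume that $K_X$ satisfies (DM) whenever the first set $F$ is within distance two of $\alpha_X$ for some $\alpha\in\mathcal M$.

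Form a star network. Its centre carries $\mathcal M$. For each block $X$, a leaf carries $K_X$ and is joined to the centre by one edge for each element of $X$.

We call a state $\lambda=(\alpha,(n_X))$ of the star a *labeling*. It is *sparse* if each block contains at most one broken edge. A block that contains one is *open*, and the others are *closed*. The *open set* $O(\lambda)$ is the collection of open blocks.

### 4.1 Minimizing the number of open blocks

**Lemma 4.1.** Let $\lambda$ and $\rho$ be sparse, and let $X\in O(\lambda)\setminus O(\rho)$. There is a sequence of steps from $\lambda$ toward $\rho$, called a *relay*, with the following properties.

Each step is taken at an *active* broken edge, while the other broken edges lie one in each block of $O(\lambda)-X$. The relay ends in one of two ways:

1. at its first reducing step, with a sparse labeling whose open set lies in $O(\lambda)-X$;
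2. with a sparse labeling whose open set is $O(\lambda)-X+X'$ for some $X'\in O(\rho)\setminus O(\lambda)$.

*Proof.* The broken edge in $X$ is active first. After a non-reducing step, let $e$ be the newly broken edge.

If the labeling differs from $\rho$ on $e$, make $e$ active. If it agrees with $\rho$ on $e$ and the block of $e$ has another broken edge, make that edge active. This edge is not broken in $\rho$, since $\rho$ is sparse. In the remaining case, stop with outcome 2.

The difference from $\rho$ shrinks at each step. No block ever has more than two broken edges, so the required exchanges exist. □

**Lemma 4.2.** Let $O_0,\dots,O_l$ be open sets of sparse labelings, and let $X_t\in O_t$. Suppose that

- each $O_{t+1}$ is either $O_t$, or $O_t-X_t+X_{t+1}$ with $X_{t+1}\notin O_t$;
- every block occurs as some $X_t$;
- no sparse labeling has its open set inside $O_t-X_t$, for any $t$.

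Then no sparse labeling has fewer than $|O_0|$ open blocks.

*Proof.* Otherwise choose a smaller open set $O'$ with $O'\setminus O_0$ minimal. Lemma 4.1 shows that $O'\subseteq O_0$. Put $I=O_0\setminus O'$, which is nonempty.

We claim that $I\subseteq O_t$ and that $O_t\setminus I$ is the open set of a sparse labeling, for every $t$. By the third assumption, the claim for $t$ implies $X_t\notin I$.

If $O_{t+1}\ne O_t$, run a relay from $O_t\setminus I$ toward $O_{t+1}$, starting in $X_t$. Every outcome other than $O_{t+1}\setminus I$ lies inside $O_t-X_t$ and is excluded. This proves the claim. Hence no block of $I$ occurs as an $X_t$, a contradiction. □

### 4.2 Fixing elements and deleting blocks

Suppose that we are also given a notion of $X$ being *tame* at $\alpha\in\mathcal M$, with three properties.

**(T1)** If $X$ is tame at $\alpha$, then $\mathcal M[X,\alpha]$ is disjoint from $K_X$. Moreover, for each $h\in X$ it has a member $\beta$ with $\beta+h\in K_X$.

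**(T2)** If $X$ is tame at $\alpha$ and $z\notin X$, then $\mathcal M[X,\alpha+z]$ is empty, meets $K_X$, or contains $\alpha_X$.

**(T3)** Tameness depends only on $\alpha_X$ and on the members of $\mathcal M[X,\alpha]$ within distance one of $K_X$.

Fix $p,\gamma\in\mathcal M$. A *position* $(\mathcal R,C)$ consists of the remaining blocks and a set $C$ of elements outside them. Its labelings use only the blocks in $\mathcal R$ and must agree with $\gamma$ on $C$.

Let $\mu$ be the least number of open blocks in a sparse labeling of the position. A sparse labeling attaining $\mu$ is *good*. In a good labeling, $X$ is open exactly when $\alpha_X\notin K_X$. The position is *valid* if the following hold.

**(V1)** Some good labeling has $\alpha_X=p_X$ for all $X\in\mathcal R$.

**(V2)** Every block that is open in some good labeling is tame in some good labeling.

**Lemma 4.3.** Let $\lambda$ be good. Suppose that $X$ is either tame in $\lambda$ or open in no good labeling. Let $\rho$ be a sparse labeling of $(\mathcal R-X,C)$ with $|O(\rho)|\le|O(\lambda)-X|$. Then some good labeling $\lambda'$ satisfies $O(\lambda')-X=O(\rho)$. In the first case, $X$ is tame in $\lambda'$.

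*Proof.* Keep $n_X$ fixed, and run relays for $\mathcal R-X$ toward $\rho$ until the open sets agree. It suffices to show that no step is reducing and that tameness is preserved.

A reducing step that flips no element of $X$ would leave fewer than $\mu$ open blocks. In the second case, a step that flips an element of $X$ would give a good labeling in which $X$ is open.

In the first case, consider a step at an element $h$ of the centre, from the current set $\alpha$. If $\mathcal M[X,\alpha+h]$ met $K_X$ or contained $\alpha_X$, we would obtain a sparse labeling with fewer than $\mu$ open blocks. By (T2), this minor is therefore empty. So the step flips no element of $X$, and $X$ remains tame by Lemma 2.1 and (T3). □

In particular, if $X$ is tame in some good labeling, then

**(N)** no step from a good labeling creates a second broken edge in $X$.

Indeed, such a step would leave only $\mu-2$ open blocks outside $X$.

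**Lemma 4.4.** Assume (V2), and suppose that some good labeling agrees with $p$ on all blocks other than $X$. Suppose also that $X$ is open in this labeling, or is open in no good labeling. Then $(\mathcal R-X,C)$ is valid.

*Proof.* By Lemma 4.3, the new minimum is $\mu-1$ in the first case and $\mu$ in the second. This gives (V1).

Let $X'$ be open in a new good labeling. Lemma 4.3 gives an old good labeling $\lambda'$ with the same open blocks outside $X$. By (V2), $X'$ is tame in some old good labeling. Lemma 4.3, now applied to $X'$, gives an old good labeling with open set $O(\lambda')$ in which $X'$ is tame. Its restriction is good in the new position. □

**Lemma 4.5.** Let $(\mathcal R,C)$ be valid, and suppose that every block is open in some good labeling. Let $z\notin C$ lie outside the blocks. Then either $(\mathcal R,C+z)$ is valid, or $(\mathcal R-X,C+z)$ is valid for some block $X$ with $p_X\in K_X$.

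*Proof.* The case $\mathcal R=\emptyset$ is trivial, so assume otherwise.

Suppose first that some good labeling agrees with $\gamma$ at $z$. By (V2) and (T1), every edge of the star is broken in some good labeling. By the minimality of $\mu$ and by (N), every step from a good labeling is non-reducing and gives a good labeling.

Lemma 2.2 therefore shows that the part of any good labeling on the edges can be combined with the terminal values of any other. Use terminal values that agree with $\gamma$ at $z$. This preserves (V1).

It also preserves tameness of an open block $X$, by (T3). Indeed, the members of its minor within distance one of $K_X$ are exactly the replacements for $\alpha_X$ that keep the labeling good, with a suitable $n_X$. Hence $(\mathcal R,C+z)$ is valid.

Now suppose that no good labeling agrees with $\gamma$ at $z$. Temporarily add the block $\{z\}$, with the single set $\gamma\cap\{z\}$ as its family. The minimum becomes $\mu+1$, and the old good labelings remain good.

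From an old good labeling, exchange toward $\gamma$ at $z$. The step cannot be reducing. By (N) for the enlarged system, it opens a closed block. The result is thus good for $(\mathcal R,C+z)$. Tame blocks stay tame, as in the proof of Lemma 4.3, so this position satisfies (V2).

Apply this step to the labeling in (V1). The newly opened block $X$ has $p_X\in K_X$, and the result agrees with $p$ on all other blocks. Lemma 4.4 finishes the proof. □

## 5 Search from a near-solution

From now on, every vertex of an input network is listed or implicit. This section proves the following.

**Theorem 5.1.** Given a near-solution $p$ of a network $G$, we can in polynomial time either find a solution or establish the following property.

**(P)** For every state $g$, there is a set $R$ of edges, containing the token of $p$, such that $(p\cap R)\cup(g\setminus R)$ is a state.

### 5.1 Classes and transplants

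The algorithm keeps a tour from $p$ covering a set $D$, and a partition of $D$ into *classes*. Initially the tour consists of $p$ alone. All stored near-solutions agree with $p$ outside $D$.

It also keeps *obstacles* $(S,T,h)$. Here $S$ and $T$ are near-solutions, $h\in S\triangle T$ lies on the token of $S$, and $S+h$ is not a state. By (DM), the set
$$\Pi(S,T,h)=\{k\in S\triangle T\mid S+h+k\text{ arises from }S\text{ by a move at }h\}$$
is nonempty. We maintain an invariant.

**(I)** If the two tokens of an obstacle lie in the same class, its two states agree outside that class.

Three *events* interrupt the algorithm.

- A solution is found. We stop.
- A move takes a token out of $D$. We extend the tour.
- A new obstacle is found. We store it.

After either of the last two events, the partition is reset to $\{D\}$, which satisfies (I).

Let $S$ and $T$ have their tokens in a class $X$. To *transplant $T$ into $S$* is to form $(T\cap X)\cup(S\setminus X)$.

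**Lemma 5.2.** If a transplant is not a state, we can find in polynomial time either a solution or an obstacle with both tokens in $X$ and $\Pi\cap X=\emptyset$.

*Proof.* Apply Lemma 2.2 with $Y=X$, using the tour states, and take a non-reducing step whenever the current alignment permits one. The first outcome would be the transplant itself. Hence at some point every available partner gives a reducing step. An exit gives a solution. Otherwise the current state and the target of the alignment form the obstacle. □

Obstacles are created only in this way. Later modifications will preserve $S$, $h$ and the token of $T$, and can only shrink $\Pi$.

Fix $h$ and the token of $T$. When a new obstacle with these data is found, all earlier ones have $\Pi\subseteq X$ by (I). Their sets $\Pi$ are therefore nonempty and pairwise disjoint. Consequently **there are only polynomially many events**.

Below we use transplants freely, with the understanding that a failure causes an event.

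### 5.2 Families attached to a class

For a class $X$, let $L_X$ consist of the tour states and obstacle states whose token lies in $X$. Choose $S^X\in L_X$, and put $G_X=G[X,S^X]$. Transplanting into $S^X$ turns each member of $L_X$ into a near-solution of $G_X$. We regard states of $G_X$ as states of $G$ by completing them with $S^X$.

Let $X_v=X\cap H_v$ be nonempty. The *trace* of a state is its intersection with $X_v$. We define two disjoint families $K=K_{X,v}$ and $B=B_{X,v}$ of subsets of $X_v$.

**Implicit vertices.** The family $B$ consists of all sets with the same parity as the trace of $S^X$, and $K$ consists of the other sets. We call $X$ tame at $\alpha\in\mathcal F_v$ if $\alpha\cap X_v\in B$. Evenness gives (T1)–(T3).

**Listed vertices.** Put $P=\mathcal F_v[X_v,S^X_v]$. Delete $v$ from $G_X$, and identify the resulting terminals with $X_v$. Every member of $K$ will be the boundary of a stored solution of $G_X-v$, its *witness*. We build $K$ as follows.

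1. For each $S\in L_X$, align it in $G_X$ with a tour state whose token meets $v$. Stop as soon as its own token meets $v$, say in $h$. Insert $(S\cap X_v)+h$ into $K$.
2. Using Lemma 2.3, add sets until (DM) holds whenever the first set is within distance two of the trace of a member of $\mathcal F_v$.

Test 2 below may insert further sets at distance one from such a trace. We then repeat the second operation. Every member of $K$ stays within distance four of such a trace, so $K$ has polynomial size.

A member of $K\cap P$ gives a solution, so assume that there is none. Let $B$ consist of the members of $P$ at distance one from $K$. If $\beta\in B$ and $\beta+h\in K$, the witness of $\beta+h$ and the set $\beta$ at $v$ form a near-solution $W(\beta,h)$.

We call $X$ tame at $\alpha\in\mathcal F_v$ if the minor $P'=\mathcal F_v[X_v,\alpha]$ satisfies the following.

- $\alpha\cap X_v\in B\subseteq P'$ and $P'\cap K=\emptyset$.
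- If $\beta\in B$, $\beta+h\in K$ and $\beta+h+k\in P'$, then $\beta+h+k\in B$.

Property (T3) is immediate, and (T1) holds because the tour covers $X$. Test 2 will enforce (T2).

**Lemma 5.3.** The following hold for both kinds of vertices.

1. Every trace of a tour state lies in $B\cup K$. It lies in $B$ if the class contains the token.
2. A tour move at $v$ from a class $X$ to another class $X'$ changes the trace on $X_v$ from $B$ to $K$, and the trace on $X'_v$ from $K$ to $B$.
3. For each class, the trace of $p$ lies in $K$ at no more than one vertex. For the class containing the token of $p$, there is no such vertex.

*Proof.* Let the token of a tour state lie in $X$. By construction, each trace $\beta$ on $X$ lies in $B$. If the token meets $v$ in $h$, then $\beta+h\in K$. Applying this before and after a move gives (2).

The part of the state on $X$ changes only through moves that start or end in $X$. This gives (1). For (3), consider the first tour state whose token lies in $X$. On $X$ it differs from $p$ in at most one half-edge. □

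### 5.3 Splitting a class

Let $S$ be a near-solution with token in $X$. Take a vertex $v$, a set $\alpha\in\mathcal F_v$ and an element $z\in H_v\setminus X_v$. Put
$$P'=\mathcal F_v[X_v,\alpha],\qquad Q=\mathcal F_v[X_v,\alpha+z].$$
Assume that $Q\neq\emptyset$ and that $P'$ contains the traces of all members of $L_X$.

We construct a network $J$ from $G[X,S]$. Replace the family at $v$ by $\mathcal F_v[X_v+z,\alpha]$. Make $z$ one half of a new edge $e_z$, whose other end has a single feasible set. Choose that set so that $e_z$ is broken exactly when $z$ has its value in $\alpha$.

After transplanting into $S$, each member of $L_X$ gives a state of $J$ with two broken edges, namely its token and $e_z$.

**Lemma 5.4.** In polynomial time, we can find one of the following.

1. A state of $J$ with at most one broken edge.
2. A partition of $X$ into at least two parts with this property: whenever $T,T'\in L_X$ have their tokens in one part $Y$, the *mixture* that equals $T'$ on $Y$ and $T$ elsewhere is a state of $J$.

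*Proof.* Suppose that outcome 1 never occurs. Keep a graph whose nodes are the edges of $J$. Two nodes are adjacent if we have stored a state in which exactly these two edges are broken.

Initially $e_z$ is adjacent to every other node. An exchange at $z$ toward a member of $Q$ gives an adjacent pair inside $X$.

Let $e,e'$ be adjacent, and let $e''$ be a third node. Take a stored state in which $e''$ is broken. Align it with the state for $\{e,e'\}$ on all edges except $e''$. A reducing step would give outcome 1, so we make $e''$ adjacent to $e$ or $e'$. Repeating this makes the graph complete multipartite. One part is $\{e_z\}$, and there are at least two others.

For a part $Y$ and states $T,T'$ as in the statement, apply Lemma 2.2 to the complement of $Y$, with $\mu=1$. The stored states meet its hypothesis. Either $T'$ is transformed into the mixture, or a reducing step gives a state with two broken edges in $Y$. In the latter case we have a new adjacent pair and repeat the argument. □

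Suppose that outcome 2 occurs and that all mixtures are near-solutions of $G[X,S]$. Then we *refine* the partition by replacing $X$ with its parts. For each obstacle $(T,T',h)$ with both tokens in one part, we first replace $T'$ by the transplant of the mixture into $T$. This only shrinks $T\triangle T'$, and it ensures (I).

**Lemma 5.5.** Let $a$ and $r$ be states of $J$, with exactly one and at most one broken edge in $X$, respectively. We can find moves within $X$ that lead from $a$ to a state which either agrees with $r$ on $X$ or admits a step that is reducing for $X$.

*Proof.* If $r$ has no broken edge in $X$, align $a$ with $r$ on $X$. Otherwise apply Lemma 2.2. A reducing step on the side of $r$ brings us back to the first case. □

### 5.4 Three tests

For a tour state $S$ and a vertex $v$, let $O_v(S)$ be the set of classes whose trace at $v$ lies in $B$. We apply Section 4 to $\mathcal F_v$, with the blocks $X_v$ and the families $K_{X,v}$. By Lemma 5.3, $S_v$ extends to a sparse labeling with open set $O_v(S)$.

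**Test 1 (listed vertices).** Let $S$ be a tour state with token in $X$. Transplant each $W(\beta,h)$ into $S$. From the result, make every possible move at $h$ with partner in $X_v$, and transplant the new state into $S^X$.

If no event occurs, then $X$ meets all the conditions for tameness at $S_v$, except possibly $P'\cap K=\emptyset$.

**Test 2 (listed vertices).** Check (T2) for all $X$, $\alpha$ and $z$.

**Lemma 5.6.** If Test 2 fails, we obtain an event, a refinement, or a new member of $K$.

*Proof.* Here $X$ is tame at $\alpha$, while $Q$ is nonempty, is disjoint from $K$, and does not contain $\beta_0=\alpha\cap X_v$. Construct $J$ with $S=S^X$, and apply Lemma 5.4.

Let $r$ be the state from outcome 1, or any mixture from outcome 2. Apply Lemma 5.5 to $r$ and a state $a=W(\beta_0,h_0)$, and follow the resulting moves.

Whenever the token meets $v$ in $h$, with trace $\beta$, check whether $\beta+h\in K$. While these checks succeed, tameness keeps the trace in $B$. The states are therefore near-solutions of $G_X$. The first failed check gives a new member of $K$, with a witness.

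Suppose that all checks succeed. A reducing step at $v$ is impossible, because $K$ is disjoint from $P'\cup Q$. A reducing step elsewhere is an exit and gives a solution. We may thus assume that the last state agrees with $r$ on $X$. In outcome 2, this shows that all mixtures are near-solutions of $G_X$, and we refine.

In outcome 1, the edge $e_z$ is then unbroken in $r$, so the last trace lies in $Q$. Consider a move at $v$ from $\beta$ to $\beta'=\beta+h+k$, and suppose that $\beta'\in Q$. Exchange at $k$ from $\beta'$, with $z$ flipped, toward $\beta$, with $z$ unflipped. The partner cannot be $k$ or $z$, since $\beta'+k\in K$. So it is $h$, and $\beta\in Q$. Going backwards along the moves gives $\beta_0\in Q$, a contradiction. □

**Test 3 (all vertices).** For each tour state $S$ with token in $X$, and each $v$ meeting $X$, check that no sparse labeling at $v$ has its open set inside $O_v(S)-X$.

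At a listed vertex we scan the list. At an implicit vertex this is one parity query.

**Lemma 5.7.** If Test 3 fails, we obtain an event or a refinement.

*Proof.* **Listed case.** Run a relay, starting in $X$, toward the offending labeling. It must end with a reducing step. We imitate it in $G$, keeping a near-solution that has the current central set at $v$ and its token in the active class.

Let $\beta$ be the trace on the active class, and let $h$ be the active edge. Transplanting into the reference state of this class shows that $\beta\in B$. Transplanting $W(\beta,h)$ back puts the token at $h$.

A step at the leaf cannot be an exit, since $\beta\notin K$. It only changes $h$.

A step at the centre is also a step in $G$. If it is an exit or leaves $D$, we have an event. Suppose that it enters another open class $X'$, whose trace was in $B$. Transplant the new state into $S^{X'}$, and undo the flip in $X'_v$. This gives a solution. In every other case the step is non-reducing and the imitation continues. Hence an event occurs.

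**Implicit case.** Call a class open in a set if its trace lies in $B$, and closed otherwise. We have a near-solution $S$ with token in $X$ and a set $\gamma\in\mathcal F_v$ such that

$$X\text{ and all classes closed in }S_v\text{ are closed in }\gamma. \tag{1}$$

We show how to obtain an event, a refinement, or another such pair with smaller $|S_v\triangle\gamma|$.

Start with $\alpha=S_v$. Call a class *bad* for a set if it is open in that set but closed in $S_v$. We maintain that $\alpha$ has at most one bad class. Choose $z\in(\alpha\triangle\gamma)\setminus X_v$ as follows.

- If there is a bad class, choose $z$ in it. This is possible by (1).
- Otherwise choose $z$ outside all classes closed in $S_v$. This is possible because $\alpha\triangle\gamma$ is even in total, even on these classes, and odd on $X_v$.

In both cases $\alpha+z$ has no bad class.

If $Q=\mathcal F_v[X_v,\alpha+z]$ is empty, exchange toward $\gamma$ at $z$ and repeat. The partner differs from $z$ and lies outside $X_v$. By Lemma 2.1, the minor on $X_v$ is unchanged. Since $\alpha$ approaches $\gamma$, we eventually reach $Q\ne\emptyset$.

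Transplant $L_X$ into $S$, construct $J$, and apply Lemma 5.4. With $z$ unflipped, $J$ coincides with $G[X,S]$. Hence outcome 2 gives a refinement.

In outcome 1, apply Lemma 5.5 with $a=S$. Agreement with $r$ on $X$ would give a member of $P'\cap Q$, contrary to evenness. An exit gives a solution. The remaining possibility is a move with partner $z$. We then have a near-solution $S'$, equal to $S$ outside $X$, whose token meets $v$ in some $h$ and whose trace $\beta$ satisfies $\beta+h\in Q$.

Let $\gamma'\in\mathcal F_v$ equal $\beta+h$ on $X_v$ and $\alpha+z$ elsewhere. Exchange from $S'_v$ toward $\gamma'$ at $h$, obtaining a state $S''$. Unless this is an event, the token enters a class $X'\ne X$.

Transplanting $S''$ into $S^{X'}$ shows that $X'$ is open in $S''_v$. So $X'$ was closed in $S_v$, and it is closed in $\gamma'$. Thus $(S'',\gamma')$ satisfies (1) with $X'$ in place of $X$. Finally, $S''_v\triangle\gamma'$ is a proper subset of $S_v\triangle\gamma$. □

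*Proof of Theorem 5.1.* Run the tests, and repeat them after every change. The families are rebuilt whenever the partition changes.

There are polynomially many events. Between two events there are fewer than $|D|$ refinements. For a fixed partition, the families $K$ grow polynomially often. Hence in polynomial time we find a solution or pass all the tests.

Suppose that all tests pass, and let $g$ be a state. At each vertex $v$, apply Section 4.2 to $p_v$ and $\gamma=g_v$, starting with all blocks and $C=\emptyset$.

This position is valid. Consider the tour states whose token lies in a class meeting $v$. By Lemma 5.3, Test 3 and Lemma 4.2, their labelings are good, and so is that of $p$. By Tests 1 and 3, each class is tame in any tour state whose token it contains.

Now repeat the following operation. If some block at some vertex is open in no good labeling, delete it by Lemma 4.4. Otherwise apply Lemma 4.5 to some unfixed half-edge outside the remaining classes.

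Either operation can delete a class only at a vertex where its trace in $p$ lies in $K$. By Lemma 5.3(3), that class is open in the labeling of (V1) at every other vertex it meets. Lemma 4.4 therefore lets us delete it everywhere. The class containing the token of $p$ is never deleted.

At the end, every half-edge outside the union $R$ of the remaining classes is fixed to its value in $g$. Property (V1) at all vertices says that $(p\cap R)\cup(g\setminus R)$ is a state. □

## 6 Algorithm for the parity problem

### 6.1 Flipping terminals

In this section, $\mathcal N$ denotes the family of boundaries of the network under discussion.

**Corollary 6.1.** Let a solution with boundary $n$ and a terminal $b$ be given. In polynomial time, we can either find a solution with boundary $n+b$ or $n+b+c$ for some $c\neq b$, or conclude that $\nu+b\in\mathcal N$ for every $\nu\in\mathcal N$ with $b\in\nu\triangle n$.

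*Proof.* Join $b$ to a new vertex that forces it to be flipped, and apply Theorem 5.1. If a solution is found, use Lemma 2.3. Otherwise apply (P) to a solution with boundary $\nu$. The resulting state restores $b$, keeps the other terminals, and breaks only the new edge. □

**Lemma 6.2.** Let $G$ have a single terminal $z$. Suppose that a tour from $p$ covers all edges, and that no solution agrees with $p$ at $z$. Then we can find a solution, or decide that none exists, in polynomial time.

*Proof.* Let $u$ be the vertex of $z$. We describe a procedure and show that it succeeds if a solution exists.

**Implicit case.** Run Theorem 5.1 from every tour state $S_i$. Suppose that all runs fail. Property (P) gives a near-solution $r_0$ that has $z$ flipped and agrees with $S_0$ on its token.

Given $r_i$, align it with $S_{i+1}$. If this produces a solution, apply (P) for $S_{i+1}$ to that solution. Either way we get a near-solution $r_{i+1}$ that has $z$ flipped and agrees with $S_{i+1}$ on its token.

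As in Lemma 2.2, we have $r_{i+1}\triangle S_{i+1}\subseteq r_i\triangle S_i$. Since the tour covers all edges, the last difference is $\{z\}$. This contradicts the evenness of $\mathcal F_u$.

**Listed case.** Let $P$ and $Q$ be the minors of $\mathcal F_u$ on $H_u-z$, with $z$ unflipped and flipped, respectively. Let $\mathcal N$ be the boundary family of $G-u$, regarded on $H_u-z$. Then $P\cap\mathcal N=\emptyset$, and we seek a member of $Q\cap\mathcal N$.

We grow a family $A\subseteq\mathcal N$, with witnesses. It starts with the boundaries of the tour states whose token meets $u$. For all $n\in A$, $o\in Q$ and $b\in n\triangle o$ with $n+b\in P$, apply Corollary 6.1 with the terminals outside $n\triangle o$ fixed. Insert any boundary found.

All members of $A$ are at distance one from $P$, so this takes polynomial time. We claim that $A$ finally meets $Q$.

Suppose not. Let $d>0$ be the least distance between some $n\in A$ and some $o\in Q\cap\mathcal N$. Corollary 6.1 gives, for such $n$ and $o$,

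$$|n\triangle o|=d,\quad b\in n\triangle o,\quad n+b\in P\quad\Longrightarrow\quad o+b\in\mathcal N. \tag{2}$$

Work in the two-vertex network that carries $\mathcal F_u$ and $\mathcal N$. Call a near-solution $(\alpha,n)\in P\times A$ a *pair*. Two pairs are *adjacent* if they share $\alpha$ or $n$. By construction, the pairs are connected under adjacency, and every edge is the token of a pair.

We first show that $d$ is even. An exchange at $z$ from $o$ toward $P$ gives a near-solution $(o+y,o)$ with $z$ unflipped. By Lemma 2.2, applied with $z$ fixed, it is connected to a pair by moves. Moves preserve the parity at each vertex. Hence all members of $A$ have the parity of $o$.

Take $n$ and $o$ at distance $d$. Some $h$ satisfies $n+h\in P$. If $h\notin n\triangle o$, exchange from $n+h$ toward $o$, with $z$ flipped, at $h$. As $n\notin P\cup Q$, the partner lies in $n\triangle o$. In either case some $b\in n\triangle o$ satisfies $n+b\in P$.

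Call $Z$ a *shadow* of a pair $(\alpha,n)$ if $|Z|$ is odd, $|Z|<d$, $\alpha+Z\in Q$ and $n+Z\in\mathcal N$. By (2), the set $(n\triangle o)-b$ is a shadow of $(n+b,n)$.

Choose a smallest shadow $Z$ over all pairs, and let $(\alpha,n)$ be a pair that has it. Let $(\alpha',n')$ be an equal or adjacent pair. Align $(\alpha+Z,n+Z)$, with $z$ flipped, with $(\alpha',n')$.

If no step is reducing, we obtain a shadow $Z'$ of $(\alpha',n')$ that avoids its token. Since $\alpha'=\alpha$ or $n'=n$, we have $Z'\subseteq Z$. Hence $Z'=Z$.

Otherwise we obtain some $o'\in Q\cap\mathcal N$. If $n'=n$, then $o'\triangle n\subseteq Z$, contrary to the choice of $d$. So $\alpha'=\alpha$, and we write $n'=\alpha+k$. Now $o'\triangle\alpha\subseteq Z$, and
$$d\le|o'\triangle n'|\le|Z|+1\le d.$$
Thus $o'=\alpha+Z$ and $k\notin Z$. By (2), $n'+Z=o'+k\in\mathcal N$.

In both cases, $Z$ is a shadow of $(\alpha',n')$ and avoids its token. By connectivity, $Z$ avoids every edge. This is impossible, as $|Z|$ is odd. □

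We use Lemma 6.2 in the following way. Let a tour from $p$ cover $D$, and suppose that $G[D,p]$ has no solution. For each half-edge $z\notin D$, the lemma solves $G[D+z,p]$, in which $z$ is the only terminal. We call this *probing*.

If $G$ has a solution, then some probe succeeds. To see this, align $p$ with the solution, and stop at the first step that flips a half-edge outside $D$.

A successful probe at a terminal gives a solution of $G$. Any other successful probe gives a near-solution with a token outside $D$.

**Lemma 6.3.** Let a solution with boundary $n$ and distinct terminals $b,c$ be given, where $n+b\notin\mathcal N$. Then we can find a solution with boundary $n+b+c$, if one exists, in polynomial time.

*Proof.* Fix the other terminals, and join $b$ to a new vertex that forces it to be flipped. We obtain a near-solution $p$. By assumption, $G[D,p]$ has no solution for any edge set $D$. Probe and extend the tour until the probe at $c$ succeeds or all probes fail. □

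### 6.2 Adding one edge

**Lemma 6.4.** Let a tour from $p$ cover $D$, and suppose that $G[D,p]$ has no solution. Let $e=\{e_1,e_2\}$ be an edge outside $D$, and let $f$ be a solution of $G[D+e_1,p]$. Then we can find a solution of $G[D\cup e,p]$, or decide that none exists, in polynomial time.

*Proof.* Cut $e$ into two terminals. Say that a solution has type 00, 10 or 11 according to which of $e_1,e_2$ are flipped relative to $p$. There is none of type 00, $f$ has type 10, and we seek one of type 11.

Let $f'$ be any solution of type 10. An exchange toward $p$ at $e_1$ must flip two half-edges, and so gives a near-solution of $G[D,p]$. By Lemma 2.2, all these near-solutions are connected by moves. Consequently,

$$\text{every solution of type 10 has the same parity as }p\text{ at every vertex.} \tag{3}$$

Suppose that $g$ has type 11. Exchange toward $f$ at $e_2$, and align with $f$. This ends with a single flip at some vertex $u$, giving a solution $f'$ of type 10. The vertex $u$ is not even, so it is listed.

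We thus have a sequence from $f$ to $g$ in two parts. The first part restores $e_1$, passes through near-solutions of $G[D,p]$, and flips $e_1$ again to reach $f'$. The second part reverses the walk from $g$ to $f'$. Its first change is the single flip at $u$, and every other change in the sequence flips two half-edges at one vertex.

Delete $u$, and consider the moments at which the sequence gives a solution of the remaining network. Between consecutive such moments, the boundary $n$ either stays the same or becomes $n+b+c$, where $b$ is flipped first. Here $b$ is $e_1$ at the very start, and otherwise it lies on the only broken edge.

In each case $n+b\notin\mathcal N$. Otherwise a witness for $n+b$, together with the current set at $u$, would be a solution. In the first part it would have type 00. In the second part it would have type 10 and violate (3).

This justifies the following algorithm. For each listed vertex $u$, delete $u$ and start from the boundary of $f$. Apply the procedure of Lemma 6.3 to every known boundary and all $b,c$. A call whose hypothesis fails is harmless, since we stop it at its time bound and verify its output.

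Keep only boundaries that, on the edges of $D$ at $u$, are within distance one of the restriction of a member of $\mathcal F_u$. There are polynomially many, and they include all those in the sequence above. Finally, test whether one of them extends at $u$ to a solution of type 11. □

*Proof of Theorem 3.1.* First suppose that a near-solution $p$ is given. Let $D$ consist of its token, and check both possible exits. If neither is available, $G[D,p]$ has no solution.

Now probe. If all probes fail, $G$ has no solution. If a probe at a terminal succeeds, we have a solution. Otherwise apply Lemma 6.4 to the new edge $e$. Either it finds a solution, or we extend the tour to $D\cup e$ and continue. Thus we can decide solvability, given a near-solution.

In general, start with any state $S$. For each broken edge $e$, cut all the other broken edges into terminals, so that $S$ becomes a near-solution. A solution of this network is a state of $G$ with fewer broken edges, and we repeat with it.

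If no $e$ yields an improvement, then $S$ is optimal. Indeed, suppose that $T$ had fewer broken edges. Aligning $T$ with $S$ would give a state whose broken edges form a proper subset of those of $S$. This state would solve one of the cut networks. □

## 7 Related intersection problems

Let $\Gamma$ be a finite set of *rules*, each a nonempty family of subsets of a finite set. In the problem $\mathrm{LIN}(\Gamma)$, we are given a projected linear delta-matroid over $\mathbb Q$ and copies of rules on disjoint parts of its ground set. We ask for a feasible set that obeys all these rules. The single rule $\{\emptyset,\{a,b\}\}$ gives the feasibility version of linear delta-matroid parity.

**Theorem 7.1.** If every rule in $\Gamma$ is a delta-matroid, then $\mathrm{LIN}(\Gamma)$ is in P. Otherwise it is NP-complete.

*Proof.* The first statement follows from Theorem 3.1 and Example 3.1. Membership in NP is clear.

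Let $F,F',h$ violate (DM) in some rule, with $F\triangle F'$ minimal for this $F$ and $h$. Then $F\triangle F'$ contains two further elements $k_1,k_2$. Moreover, $F'$ is the only member that differs from $F$ at $h$ and agrees with it outside $F\triangle F'$.

Given an instance of 3-dimensional matching, take one copy of the rule for each triple. Call an element *changed* if it differs from its value in $F$. Impose the following conditions.

- For each point of the first class, exactly one triple through it has $h$ changed.
- For each point of the second class, at most one triple through it has $k_1$ changed. The same holds for the third class and $k_2$.
- No element outside $F\triangle F'$ is changed.

These conditions form a twisted direct sum of projections of uniform matroids of rank at most one. Hence they form a projected linear delta-matroid. A feasible set obeying the rules exists exactly when the instance has a perfect matching. □

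The report version of [9] remarks that explicit non-linear delta-matroids make bipartite matching NP-hard, by regarding master/slave rules on three vertices as delta-matroids. Not all the rules concerned satisfy (DM). For example, the chain $a\Rightarrow b\Rightarrow c$ violates it for $\emptyset$, $\{a,b,c\}$ and the element $a$. For direct sums of listed delta-matroids, Corollary 3.2 gives a polynomial-time algorithm.

We next show that the two kinds of vertices in Theorem 3.1 cannot be merged into one.

**Theorem 7.2.** There is a class of non-even delta-matroids with polynomial-time parity oracles for which it is NP-hard to find a common feasible set with a direct sum of listed matroids.

*Proof.* For an affine subspace $A$ over $\mathrm{GF}(2)$, take all even sets together with the odd sets in $A$. Any family that contains all even sets satisfies (DM). Parity queries are answered by Gaussian elimination.

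Take an instance of positive 1-in-3 satisfiability with an odd number of clauses. Let the elements be the occurrences of variables, and let $A$ require all occurrences of a variable to agree. On each clause, place the matroid whose bases are the three singletons. A union of such bases has odd size. It is therefore feasible exactly when it describes a satisfying assignment. □

The constraints of Cornuéjols can nevertheless be included, although their lists may be exponentially long. A *degree constraint* is a family $\{F\mid |F|\in I\}$, where consecutive members of the nonempty set $I$ differ by at most two.

**Corollary 7.3.** Theorem 3.1 remains true if vertices may also carry degree constraints, each given by its set $I$.

*Proof.* By the last step of the proof of Theorem 3.1, it suffices to find a solution whenever one exists. By subdividing edges and attaching unconstrained leaves, we may assume that the vertices with degree constraints are nonadjacent and have no terminals.

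Delete these vertices. By Lemma 2.3 and [2], the degree vectors that the remaining network can supply form a jump system $\mathcal J$, unless there are none.

Shao and Xu [16, Theorem 1] show how to find a point of $\mathcal J\cap\prod I_v$, if there is one, given a point of $\mathcal J$ in the bounding box of $\prod I_v$. They use polynomially many queries for a point of $\mathcal J$ in a product of sets $\{a,a+2,\dots,b\}$. We apply their theorem with a constant valuation. This is admissible because the maximizers of a linear function over a jump system form a jump system [13].

Each query is answered by Theorem 3.1. Indeed, the sets with sizes in $\{a,a+2,\dots,b\}$ form an even delta-matroid, whose parity queries are answered by dynamic programming over sizes. For the initial point, express an interval $[a,b]$ by adding $b-a$ terminals and requiring size exactly $b$. □

Our method optimizes weights on terminals, but not on edges. Whether a maximum cardinality or maximum weight matching in a general graph can be found in polynomial time under arbitrary listed delta-matroid constraints remains open.
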